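# To Certify Contention Window Tables for the Actual CSMA Protocol

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based CSMA optimizers are trained on tables of contention windows that are optimal according to Bianchi's formula. That formula treats the nodes as independent, and its optimality condition is one equation in $K+1$ windows. We ask whether all its solutions perform as promised in the actual protocol. For the exact $N$-node protocol with uniform backoff timers, we prove that the formula has error $\mathcal O(\log W_0/W_0)$, where $W_0$ is the smallest window. The bound holds for any fixed number of stages whenever the predicted load is at most $1/8$ and bounded away from zero. It is uniform over $N$ and over all nondecreasing tables. It covers every optimal table when a collision lasts at least 120 idle slots. For geometric timers we obtain $\mathcal O(1/W_0)$ up to load $1/3$. This rate is sharp: two optimal tables can differ in throughput by $(\kappa+o(1))/W_0$, with an explicit $\kappa>0$, even when $N\gg W_0$.

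## 1 Introduction

In CSMA, a node that has collided $k$ times in a row draws its next backoff timer from a window $W_k$. Hao, Li and Duan [1] replace binary exponential backoff by an arbitrary increasing table $W_0,\dots,W_K$ and train a transformer to predict it in context. Their labels and their throughput guarantees come from Bianchi's formula [2], which sees a table only through one weighted average. A nearly flat table and a table with a long plateau followed by a huge jump can therefore both be "optimal." This raises a question:

- *Q1. Does every table that solves the optimality equation achieve the promised throughput in the actual protocol?*

The closest rigorous results are mean-field limits, surveyed in [3]. They replace uniform timers by geometric ones, make every window proportional to $N$, and let $N\to\infty$. Nondecreasing tables have a unique fixed point [4], but uniqueness does not determine the stationary behavior [5]. Global stability was proved for two stages in [6], and for binary backoff with initial attempt probability below $(\ln2)/N$ in [7]. Cho, Le Boudec and Jiang [8] proved it for general tables with a retry limit when every attempt probability is at most $1/N$. Their theorem allows loads up to 1 and nonmonotone tables, but it requires $W_k\ge 2N-1$ for every $k$. General $1/N$ error bounds [9] likewise assume a fixed scaling and a stable limit.

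For small windows, the evidence is negative. Bhattacharya and Kumar [10] simulate nondecreasing tables on which Bianchi's analysis fails. Combes, Mathieu and Bonald [11] prove metastability for exponential backoff with fixed parameters. A second question follows:

- *Q2. Which parameter controls the error, and by how much can two optimal tables differ?*

Two difficulties must be overcome. First, the ratios between windows are unbounded, so there is no single limiting equation. With uniform timers, the stage counts are not even Markov. Second, the comparison argument of [8] needs the instantaneous load to stay below 1. When $W_0\ll N$, many nodes can enter the fast stages together, jam the channel, and then leave it almost idle. We must rule out the recurrence of such bursts.

Our contributions are the following.

- *An error bound for the exact protocol.* At light load, Bianchi's formula has error $\mathcal O(\log W_0/W_0)$, uniformly in $N$ and in the table (Theorem 2.1). To our knowledge, this is the first such bound for uniform timers. It answers Q1 for the parameters of [1] (Corollary 2.2).
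- *A comparison method that survives bursts.* We compare the system with an equilibrium that is lowered during a burst. The extra traffic at the end of the burst pays for raising it again (Section 4).
- *The sharp rate for geometric timers.* The error is $\mathcal O(1/W_0)$, and we compute a matching gap between optimal tables (Theorem 5.1).

Section 2 gives the model and the main theorem. Section 3 reduces the protocol to a recursion with noise, Section 4 analyzes it, and Section 5 proves sharpness. Section 6 concludes. The proofs are in the appendices.

## 2 System Model and Problem Formulation

There are $N\ge2$ saturated nodes and a table of positive integers $W_0\le\dots\le W_K$, with $K\ge1$. Write $k^+=\min(k+1,K)$. As in [1, 2], an idle period, a success and a collision each count as one slot, of durations $T_\sigma$, $T_s$ and $T_c$. A success carries payload of duration $T_P$.

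i) A node that transmits alone moves to stage 0. A node in stage $k$ that collides moves to stage $k^+$.

ii) A node that has just moved to stage $k$ transmits again after an independent number of slots with law $f_k$ and mean $\mu_k=(W_k+1)/2$.

iii) With *uniform timers*, the protocol of [1, 2], $f_k$ is uniform on $\{1,\dots,W_k\}$. With *geometric timers*, it is geometric on $\{1,2,\dots\}$.

We study any stationary version of this system. Since it is driven by a finite Markov chain, our bounds also apply to long-run averages from every initial state. Let $X$ be the number of transmitters in a slot and $P_i=\Pr(X=i)$. The true throughput is

$$U=\mathcal U(P_0,P_1):=\frac{T_PP_1}{T_\sigma P_0+T_sP_1+T_c(1-P_0-P_1)}.$$

Bianchi's formula replaces the law of $X$ by $\mathrm{Bin}(N,\tau)$, where $\tau$ is the unique solution of

$$\tau\,\bar\mu\big(1-(1-\tau)^{N-1}\big)=1,\qquad \bar\mu(y):=\mu_0+\sum_{k=1}^K(\mu_k-\mu_{k-1})y^k. \tag{1}$$

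Call the resulting throughput $U_B(\tau)$, and call $\lambda=N\tau$ the *predicted load*. Put

$$(\varepsilon,\lambda_{\max})=\begin{cases}\big((1+\ln W_0)/W_0,\ 1/8\big)&\text{for uniform timers},\\ \big(1/W_0,\ 1/3\big)&\text{for geometric timers}.\end{cases}$$

**Theorem 2.1.** *For every $K$ and $\lambda_{\min}>0$ there is a constant $C$ with the following property. For every $N$ and every nondecreasing table with $\lambda_{\min}\le\lambda\le\lambda_{\max}$,*

$$d_{TV}\big(\mathrm{Law}(X),\mathrm{Bin}(N,\tau)\big)\le C\varepsilon.$$

*Hence $|U-U_B(\tau)|\le C'\varepsilon$, where $C'$ depends also on the four durations.*

*Proof.* See Appendix E.

No relation between $W_0$ and $N$ is assumed, and the jumps in the table are unrestricted. Within this range, any guarantee on $U_B$ for a learned table transfers to the protocol at an additive cost $C'\varepsilon$.

For $T_c>T_\sigma$, differentiation shows that the maximizer $\tau^*$ of $U_B$ solves $T_c(1-N\tau^*)=(T_c-T_\sigma)(1-\tau^*)^N$, as in [2]. Thus $N\tau^*\to\lambda^*$, the root in $(0,1)$ of

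$$(1-\lambda^*)e^{\lambda^*}=1-T_\sigma/T_c. \tag{2}$$

Write $U^*=U_B(\tau^*)$. We call a nondecreasing table *certified* if it solves the optimality equation up to rounding:

$$\big|\bar\mu\big(1-(1-\tau^*)^{N-1}\big)-1/\tau^*\big|\le 1/2.$$

Every integer $W_0\le2/\tau^*-1$ begins a certified table: start from the flat table and raise $W_K$ one unit at a time.

**Corollary 2.2.** *Suppose $T_c\ge120\,T_\sigma$ for uniform timers, or $T_c\ge15\,T_\sigma$ for geometric timers. For every $N$ and every certified table, $|U-U^*|\le C\varepsilon$, where $C$ depends only on $K$ and the durations.*

*Proof.* See Appendix E.

The settings of [1] have $T_c/T_\sigma=8783/50>175$, so the corollary applies to them.

## 3 From the Protocol to a Recursion with Noise

From now on we work under the hypotheses of Theorem 2.1. The positive constants $c,C$ depend only on $K$ and $\lambda_{\min}$. We may assume $W_0\ge C$, since otherwise the theorem is trivial.

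### 3.1 Step I: The Family of Equilibria

Let $p(x)=1-e^{-x}$ and $S(x)=xe^{-x}$, and let $|\cdot|$ be the $\ell^1$ norm. For $y\in\mathbb R_+^{K+1}$, define

$$\Gamma_0(y)=S(|y|),\qquad \Gamma_k(y)=p(|y|)\sum_{j:\,j^+=k}y_j\quad(k\ge1).$$

If the numbers of transmitters in the stages were independent Poisson variables with means $y$, then $\Gamma(y)$ would be the mean inflow to the stages. The map $\Gamma$ has bounded first and second derivatives, and $|\Gamma(y)|=|y|$. It preserves the coordinatewise order on $\{|y|\le1\}$.

Its fixed point with total load $g$ is

$$\alpha_k(g)=S(g)p(g)^k\quad(k<K),\qquad \alpha_K(g)=g\,p(g)^K.$$

This equilibrium holds $\mathcal N(g):=\sum_k\mu_k\alpha_k(g)=g\,\bar\mu(p(g))$ nodes. Define $g_0$ by $\mathcal N(g_0)=N$. Since $\mathcal N(g)/g$ is nondecreasing,

$$\frac{\mathcal N(g)-N}{g-g_0}\ge\frac N{g_0}\qquad(g\ne g_0). \tag{3}$$

### 3.2 Step II: Smoothing the Inflows

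Let $q_k=f_k(1)$ and $\bar F_k(s)=\sum_{v\ge s}f_k(v)$. For both timer laws, $q_k$ is nonincreasing in $k$, $\bar F_k(s)$ is nondecreasing in $k$, and

$$1/W_k\le q_k\le1/\mu_k,\qquad q_k\bar F_k\le f_k.$$

Let $\mathcal F_t$ record the stages and transmissions up to slot $t$, but not the pending timers. Given $\mathcal F_{t-1}$, nodes transmit independently in slot $t$. A node whose stage-$k$ timer was drawn $s$ slots earlier does so with probability $h_k(s)=f_k(s)/\bar F_k(s)$. Let $H_k(t)$ be the sum of these probabilities over stage $k$, and let $Q(t)$ be the sum of their squares over all nodes.

Let $I_k(t)$ count the stage-$k$ timers drawn at the end of slot $t$. With $(f*x)(t)=\sum_{s\ge1}f(s)x(t-s)$, define

$$J_k(t)=\mathbb E[I_k(t)\mid\mathcal F_{t-1}],\qquad a_k=f_k*J_k,\qquad m_k=\bar F_k*J_k,\qquad G=|a|.$$

Thus $a_k$ is a smoothed load, $m_k$ is a smoothed population, and $G$ is the total smoothed load.

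The letter $Z$ denotes a nonnegative process, jointly stationary with the system, such that $\mathbb EZ^2\le C\varepsilon$. It may change from line to line, but it never depends on the comparison level $g$ used below. This class is closed under sums of boundedly many terms, time shifts, and convolution with probability kernels. The last property makes our estimates independent of the ratios between windows.

**Lemma 3.1.** *The following hold.*

*a) $cW_0\le N\le\mu_K$, $\ W_K\le CN$, and $|g_0-\lambda|\le C/N$.*

*b) $\mathbb EH=\mathbb EJ=\mathbb Ea$, $\ \sum_k\mu_k\mathbb Ea_k=N$, and $\mathbb E|J-\Gamma(H)|\le C\,\mathbb EQ\le C\varepsilon$.*

*c) $|H-a|\le Z$, $\ |J-\Gamma(a)|\le Z$, and $|N-\sum_km_k|\le NZ$.*

*d) $a_k\le1/e+Z$ and $J_k\le1/e+Z$ for $k<K$.*

*Proof.* See Appendix A.

## 4 Performance Analysis of General Tables

The analysis uses the following constants.

| Timers | $\beta$ | $\omega$ | $L$ | $\rho_0$ | $\rho$ | $g_1$ |
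|---|---|---|---|---|---|---|
| Uniform | 3 | 1 | 1.6 | 5/3 | 5/2 | 0.13 |
| Geometric | 1 | 0 | 1.2 | 7/5 | 7/4 | 0.35 |

They satisfy $\lambda_{\max}<g_1<L/\beta$ and

$$\min\{S(L/\beta),S(L+\omega)\}\ge\rho_0S(g_1), \tag{4}$$

$$p(L/\beta)\ge\rho\,p(g_1)\big(1+\beta S(g_1)\big). \tag{5}$$

Numerically, these read $0.1931>0.1903$ and $0.4133>0.4092$ for uniform timers. For geometric timers they read $0.3614>0.3453$ and $0.6988>0.6443$. By Lemma 3.1a, $c\le g_0\le g_1-c$.

### 4.1 Bursts End Slowly

Split the load of stage $k$ as $a_k=\varphi_k+r_k$, where $\varphi_k=q_km_k$. Then $r_k\ge0$, and $r_k=0$ for geometric timers. Put

$$\gamma_k=1-q_{k^+}/q_k,\qquad \Psi_k=\sum_{j\ge k}(\beta\varphi_j+\gamma_jr_j),\qquad\Psi_{K+1}=0.$$

**Lemma 4.1.** *Let $d_0=\beta/e$, and let $d_k=2\beta/e$ for $k\ge1$. Then*

*a) $0\le\Psi_k-\Psi_{k+1}\le\beta a_k$, and in particular $\Psi_0\le\beta G$;*

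*b) $G\le\Psi_0+\omega+Z$;*

*c) $\Psi_k(t)-\Psi_k(t+1)\le q_k\big(d_k+Z(t)\big)$.*

*Proof.* See Appendix B.

The potential $\Psi_k$ measures the load in stages $k$ and above. Up to noise, it can fall by only an absolute constant during one stage-$k$ window. This is why the load threshold in Theorem 2.1 does not depend on $K$.

### 4.2 Comparison with a Lowered Equilibrium

Set $\rho_k=\rho$ for $k\ge1$, and define

$$\theta_k=\min\{1,e^{L-\Psi_k}\},\qquad \hat\theta_k=\begin{cases}1&\text{if }\Psi_k\le L,\\ \rho_k\theta_k&\text{if }\Psi_k>L.\end{cases}$$

We compare the load $a_k$ with $\theta_k\alpha_k(g)$, and the inflow $J_k$ with $\hat\theta_k\alpha_k(g)$. The next lemma says that meeting the inflow target suffices to meet the load target.

**Lemma 4.2.** *For every $k$, $\ \theta_k\le f_k*\hat\theta_k+f_k*(Z\mathbf 1_{\{G>g_1\}})$.*

Conversely, a shortfall in load produces no larger a shortfall in inflow.

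**Lemma 4.3.** *Let $0<g\le g_1$, $\alpha=\alpha(g)$ and $\delta=\sum_k(\theta_k\alpha_k-a_k)^+$. Then*

$$\sum_k\big(\hat\theta_k\alpha_k-\Gamma_k(a)\big)^+\le\begin{cases}\delta&\text{if }G\le g,\\ \tfrac23\delta+Z&\text{if }G>g.\end{cases}$$

*Proofs.* See Appendix C.

The first case is the Crandall–Tartar observation that a map preserving order and total mass is nonexpansive in $\ell^1$ [12]. Comparing with every equilibrium in turn follows Kružkov [13]. The new ingredient is the lowered target, which gives the second case even where $\Gamma$ does not preserve order. In stationarity the shortfall cannot keep shrinking, and this forces the load to concentrate.

**Proposition 4.4.** $\mathbb E|H-\alpha(g_0)|^2\le C\varepsilon$.

*Proof.* See Appendix D.

## 5 Sharpness: Certified Tables Are Not Equivalent

Write $s_*=S(\lambda^*)$, $p_*=p(\lambda^*)$ and $u_*=\mathcal U(e^{-\lambda^*},s_*)$.

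**Theorem 5.1.** *Consider geometric timers with $K=1$ and $T_c\ge15\,T_\sigma$. Along any sequence of certified tables with $W_0\to\infty$ and $N/W_0\to\infty$,*

$$W_0\,(U-U^*)\longrightarrow\kappa:=\frac{T_c\,u_*^2\,s_*}{2T_P\,(p_*+s_*)}>0.$$

*Proof.* See Appendix F.

Taking $W_1=\dots=W_K$ gives the same example for every $K$. Under a flat certified table the nodes are independent, so $U=U^*+\mathcal O(1/N)$. The two certified tables therefore differ by $(\kappa+o(1))/W_0$, and the steep one exceeds the nominal optimum. For the durations in [1], $\lambda^*\approx0.103$ and $\kappa\approx0.177$.

## 6 Conclusion

At light load, the smallest window controls the accuracy of Bianchi's formula for every nondecreasing table. All certified tables approach the promised throughput as $W_0$ grows, however large the network is. For geometric timers, their worst-case discrepancy has exact order $1/W_0$.

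Three limitations remain. The constant from our proof grows exponentially in $K$, so it gives no useful numerical bound at $W_0=16$. We do not claim that the thresholds $1/8$ and $1/3$ are optimal. For uniform timers we have not proved a matching lower bound, and the logarithm may be removable.

## Appendix A: Proof of Lemma 3.1

**a)** Put $p_B=1-(1-\tau)^{N-1}$. By (1), $N=\lambda\bar\mu(p_B)$, which lies between $\lambda_{\min}\mu_0$ and $\mu_K$. Hence $N$ is large and $p_B=p(\lambda)+\mathcal O(1/N)\ge c$. Since $\bar\mu(y)\ge y^K\mu_K$, we get $W_K\le CN$. The polynomial $\bar\mu$ has nonnegative coefficients and degree at most $K$, so $\mathcal N(\lambda)=N(1+\mathcal O(1/N))$. Now (3) gives $|g_0-\lambda|\le C/N$.

**b)** Let $n_k$ be the number of nodes in stage $k$. A timer $\xi$ drawn $s$ slots ago contributes $h_k(s)\mathbf 1_{\{\xi\ge s\}}$ to $H_k$ and $\mathbf 1_{\{\xi\ge s\}}$ to $n_k$. These contributions have means $f_k(s)$ and $\bar F_k(s)$. Since $\sum_kn_k=N$, the identities follow.

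We have $\mathbb EI_0\le1$, $\ \mathbb EI_k\le\mathbb EI_{k-1}$ for $0<k<K$, and $\mathbb EI_K\le N/\mu_K\le1$. The sum $\sum_sf_k(s)h_k(s)$ equals $W_k^{-1}\sum_{i\le W_k}1/i$ for uniform timers and $q_k$ for geometric timers. In both cases it is at most $2\varepsilon$. Hence

$$\mathbb EQ=\sum_k\mathbb EI_k\sum_sf_k(s)h_k(s)\le C\varepsilon.$$

We use Le Cam's coupling [14]: independent Bernoulli variables with means $h_i$ can be coupled with independent Poisson variables of the same means so that all pairs agree, except with probability at most $\sum_i h_i^2$. The variable $I_0$ is an indicator. For $k\ge1$, $I_k$ is a sum of the Bernoulli variables minus an indicator. The sums have the same means under the coupling, so

$$|J_k-\Gamma_k(H)|\le\min(1,Q). \tag{6}$$

**c)** Reveal the timers in the order in which they are drawn. The centered contributions in b) are then martingale differences. Therefore

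$$\mathbb E(H_k-f_k*I_k)^2\le\sum_sf_k(s)h_k(s)\le2\varepsilon,\qquad \mathbb E(n_k-\bar F_k*I_k)^2\le\mu_k.$$

The variables $I_k(t)-J_k(t)$ are martingale differences for $(\mathcal F_t)$. By the description of $I_k$ above, their variance is at most $2\mathbb E|H|+2\le C$. Hence

$$\mathbb E\big(f_k*(I_k-J_k)\big)^2\le Cq_k,\qquad \mathbb E\big(\bar F_k*(I_k-J_k)\big)^2\le C\mu_k.$$

As $\mu_k/N^2\le C/N\le C\varepsilon$, the first and third claims follow. The second follows from the first, (6), the bound $\min(1,Q)^2\le Q$, and the Lipschitz continuity of $\Gamma$.

**d)** By c), $J_0\le1/e+Z$, and $J_k\le a_{k-1}+Z$ for $0<k<K$. Use $a_k=f_k*J_k$ and induction. ∎

## Appendix B: Proof of Lemma 4.1

Part a) follows from $0\le\gamma_k\le1\le\beta$.

**b)** For geometric timers, $\Psi_0=G$. For uniform timers, fix $t$ and let

$$b_j(s)=\frac1{W_j}\sum_{s<v\le W_j}J_j(t-v).$$

This is nonincreasing in $s$, and $b_j(s)\le a_j(t-s)$. Exchanging sums gives $r_j(t)=W_j^{-1}\sum_{s=1}^{W_j}b_j(s)$. For $x\in(0,1]$, set

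$$v_j(x)=b_j(\lceil xW_j\rceil),\qquad V_j=\sum_{i\ge j}v_i,\qquad u_j=p(V_j)\,v_j,\qquad \bar u_j=\int_0^1u_j(x)\,dx.$$

Then $\bar u_j\le\int_0^1v_j=r_j$. Moreover, $\sum_je^{-V_j}v_j\le\int_0^\infty e^{-y}dy=1$. Thus

$$\sum_jr_j\le1+\sum_j\bar u_j. \tag{7}$$

Let $s=\lceil xW_j\rceil$. For $i\ge j$ we have $W_i\ge W_j$, so $a_i(t-s)\ge b_i(s)\ge v_i(x)$. It follows that $p(G(t-s))\,a_j(t-s)\ge u_j(x)$. Also $\bar F_{j^+}(s)\ge\bar F_j(s)\ge1-x$. By Lemma 3.1c,

$$\sum_k\varphi_k+Z\ \ge\ \sum_jq_{j^+}\,\bar F_{j^+}*\big(p(G)a_j\big)\ \ge\ \sum_j(1-\gamma_j)\int_0^1(1-x)u_j(x)\,dx\ \ge\ \frac12\sum_j(1-\gamma_j)\bar u_j.$$

The last step is Chebyshev's integral inequality, since $1-x$ and $u_j$ are both nonincreasing. Together with (7) and $\bar u_j\le r_j$, this gives

$$G=\sum_j(\varphi_j+r_j)\le1+3\sum_j\varphi_j+\sum_j\gamma_jr_j+Z.$$

**c)** By definition, $\varphi_j(t)-\varphi_j(t+1)=q_j(a_j(t)-J_j(t))$. Stage $j$ contributes $p(G)a_j$ to $\Gamma_{j^+}(a)$, and $q_{j^+}=(1-\gamma_j)q_j$. Therefore

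$$\begin{aligned}\sum_{j\ge k}q_j\big(a_j-\Gamma_j(a)\big)&\le e^{-G}\sum_{j\ge k}q_ja_j-\mathbf 1_{\{k=0\}}q_0S(G)+\sum_{j\ge k}\gamma_jq_ja_j\\&\le\mathbf 1_{\{k\ge1\}}\frac{q_k}e+\sum_{j\ge k}\gamma_jq_ja_j.\end{aligned}$$

We have $\gamma_K=0$ and $\sum_{j\ge k}\gamma_jq_j=q_k-q_K\le q_k$. Lemma 3.1c and d now settle the geometric case.

For uniform timers, we also have $r_j(t)-r_j(t+1)=q_j\big(J_j(t-W_j)-a_j(t)\big)$. Hence

$$\Psi_k(t)-\Psi_k(t+1)\le\mathbf 1_{\{k\ge1\}}\frac{3q_k}e+\sum_{j\ge k}\gamma_jq_j\big(2a_j(t)+J_j(t-W_j)\big)+q_kZ.$$

By Lemma 3.1d, the sum is at most $q_k(3/e+Z)$. ∎

## Appendix C: Proofs of Lemmas 4.2 and 4.3

### C.1 Proof of Lemma 4.2

Fix $k$, and write $f,q,d,\Psi,\theta,\hat\theta$ without the index. If $\xi$ has law $f$, then $q(\xi-1)$ is stochastically smaller than a uniform variable on $[0,1]$ for uniform timers. For geometric timers, it is stochastically smaller than a standard exponential variable. Hence

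$$\sum_sf(s)e^{-dqs}\ge e^{-dq}/\chi,$$

where $\chi=d/(1-e^{-d})$ and $\chi=1+d$, respectively. For uniform timers, $\chi<1.652$ if $k=0$ and $\chi<2.481$ otherwise. For geometric timers the bounds are $1.368$ and $1.736$. In all cases $\chi<\rho_k$, so for large $W_0$,

$$\rho_k\sum_sf(s)e^{-dqs}\ge1. \tag{8}$$

Fix $t$ and consider the slots $u<t$ with $f(t-u)>0$. Those with $\Psi(u)\le L$ have $\hat\theta(u)=1\ge\theta(t)$. The others form maximal runs $\{v-s:1\le s\le n\}$, where $n$ may be infinite. For each run, either $v=t$ or $\Psi(v)\le L$. In both cases $e^{L-\Psi(v)}\ge\theta(t)$.

On a run, $G>L/\beta>g_1$. Let $Y=Z\mathbf 1_{\{G>g_1\}}$, with $Z$ from Lemma 4.1c. That lemma and $e^{-x}\ge1-x$ give

$$\hat\theta(v-s)\ge\rho_k\theta(t)e^{-dqs}-\rho_kq\sum_{u=v-s}^{t-1}Y(u).$$

Along the run, the weights $f(t-v+s)$ are proportional to $f(s)$. As $e^{-dqs}$ is decreasing, its weighted mean over $s\le n$ is at least its mean under $f$. By (8), the first term therefore has weighted mean at least $\theta(t)$ on every run. Summing over all slots gives

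$$(f*\hat\theta)(t)\ge\theta(t)-\rho_kq\,(\bar F_k*Y)(t).$$

Finally use $q\bar F_k\le f$. ∎

### C.2 Proof of Lemma 4.3

Suppose $G\le g$. Then $\Psi_0\le\beta g<L$, so $\theta_k=\hat\theta_k=1$ for all $k$. Let $y=\min(a,\alpha)$ coordinatewise. Then $\Gamma(y)\le\Gamma(a)$ and $\Gamma(y)\le\alpha$. The left side is thus at most $|\alpha|-|\Gamma(y)|=|\alpha|-|y|=\delta$.

Now suppose $G>g$. We first show that

$$S(G)\ge\hat\theta_0S(g)-Z. \tag{9}$$

The function $S$ is unimodal and 1-Lipschitz. If $\Psi_0\le L$, Lemma 4.1b gives $g<G\le L+\omega+Z$, and (9) follows from (4). If $\Psi_0>L$, then $L/\beta\le G\le\Psi_0+\omega+Z$. Since $S(\Psi_0+\omega)\ge\theta_0S(L+\omega)$, inequality (9) again follows from (4).

For $k\ge1$,

$$\hat\theta_k\alpha_k-\Gamma_k(a)=\sum_{j:\,j^+=k}B_j,\qquad B_j:=\hat\theta_{j^+}\,p(g)\,\alpha_j-p(G)\,a_j.$$

If $\Psi_j\le L$, then $\hat\theta_{j^+}=\theta_j=1$, so $B_j\le p(g)(\theta_j\alpha_j-a_j)$.

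If $\Psi_j>L$, then $G>L/\beta$, and (5) gives $p(G)\ge\rho\,p(g)(1+\beta S(g))$. Lemma 4.1a gives $\hat\theta_{j^+}\le\rho\,\theta_{j^+}\le\rho(\theta_j+\beta a_j)$. Also $\alpha_j\le S(g)$; for $j=K$ this uses $p(g)\le1/2$. Therefore

$$B_j\le\rho\,p(g)\Big[\theta_j\alpha_j+\beta S(g)a_j-\big(1+\beta S(g)\big)a_j\Big]=\rho\,p(g)(\theta_j\alpha_j-a_j).$$

Since $\rho\,p(g_1)<2/3$, summing the positive parts and adding (9) proves the claim. ∎

## Appendix D: Proof of Proposition 4.4

Write $\|\cdot\|$ for the $L^2$ norm, and put

$$\Delta=|a-\alpha(g_0)|+|J-\alpha(g_0)|,\qquad \eta=\sqrt\varepsilon\,\|\Delta\|.$$

The variable $\Delta$ is bounded, and Cauchy–Schwarz gives $\mathbb E[Z\Delta]\le C\eta$.

Choose $c_0\ge c$ such that $\alpha_k'(g)\ge c_0$ for all $k$ and all $g\in[g_0/2,g_1]$. Let $E_g=\{\Delta\ge c_0|g-g_0|\}$. Outside $E_g$, every coordinate of $a-\alpha(g)$ and of $J-\alpha(g)$ has the strict sign of $g_0-g$. Moreover,

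$$\int\mathbb E[Z\mathbf 1_{E_g}]\,dg\le C\eta. \tag{10}$$

Below, $\alpha$ means $\alpha(g)$.

### D.1 Deviations above $g_0$

Fix $g\in(g_0,g_1]$ and set

$$x_k=(\hat\theta_k\alpha_k-J_k)^+,\qquad D=\sum_kf_k*x_k.$$

By Lemma 4.2, $\delta\le D+Y$, where $Y=\sum_kf_k*(Z\mathbf 1_{\{G>g_1\}})$. Since $\mathbf 1_{\{G>g_1\}}\le C\Delta$, we have $\mathbb EY\le C\eta$. We claim that

$$\sum_kx_k+|J|-G\le D-\tfrac13D\,\mathbf 1_{\{G>g\}}+Y+Z\mathbf 1_{E_g}. \tag{11}$$

On $E_g$, this follows from Lemma 4.3 and $|J-\Gamma(a)|\le Z$. Outside $E_g$, we have $G<g$ and $\theta_k=\hat\theta_k=1$. The left side then equals $g-G=\delta$ exactly, so (11) holds there too.

By stationarity, $\mathbb E\sum_kx_k=\mathbb ED$ and $\mathbb E|J|=\mathbb EG$. Taking expectations in (11) gives

$$\mathbb E[D\,\mathbf 1_{\{G>g\}}]\le C\eta+3\,\mathbb E[Z\mathbf 1_{E_g}]. \tag{12}$$

Next we bound $D$ from below, using that the level $g$ needs more than $N$ nodes. For every $k$,

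$$\sum_{j\ge k}(\alpha_j-J_j)\le\sum_{j\ge k}x_j+Z. \tag{13}$$

If $\Psi_k\le L$, this holds because $\hat\theta_j=1$ for $j\ge k$. Otherwise $\sum_{j\ge k}a_j>L/\beta>g$. Then $\sum_{j\ge k}\Gamma_j(a)$ is at least $g$ for $k=0$, and at least $g\,p(g)$ for $k\ge1$. Since $\sum_{j\ge k}\alpha_j=g\,p(g)^k$, the left side of (13) is at most $Z$.

Multiply (13) at time $t-s$ by $\bar F_k(s)-\bar F_{k-1}(s)\ge0$, with $\bar F_{-1}=0$. Summing over $k$ and $s$, and using $\bar F_k\le W_Kf_k$, gives

$$\mathcal N(g)-\sum_km_k\le W_K(D+Z).$$

By (3) and Lemma 3.1, $g-g_0\le C(D+Z)$. Since $\{G>g\}\subset E_g$, inequality (12) yields

$$(g-g_0)\Pr(G>g)\le C\eta+\mathbb E[Z\mathbf 1_{E_g}].$$

Integrating over $g$ and using (10), we obtain

$$\mathbb E\Big[\big((\min(G,g_1)-g_0)^+\big)^2\Big]\le C\eta,\qquad\text{and hence}\qquad\Pr(G>g_1)\le C\eta. \tag{14}$$

### D.2 Deviations below $g_0$

Fix $g\in[g_0/2,g_0)$. Set $w_k=(J_k-\alpha_k)^+$ and $R=\sum_kf_k*w_k$. Then $R\ge\sum_k(a_k-\alpha_k)^+$. We bound $\sum_k(\Gamma_k(a)-\alpha_k)^+$ in three cases.

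- If $G\le g$, the term $k=0$ vanishes and the sum is at most $p(g)R\le R/2$.
- If $g<G\le g_1$, then $y=\max(a,\alpha)$ has $|y|\le2g_1<1$. By monotonicity, the sum is at most $|\Gamma(y)|-g=|y|-g\le R$.
- If $G>g_1$, the sum is at most $G\le R+1$.

It follows that

$$\sum_kw_k-|J|+G\le R-\tfrac12R\,\mathbf 1_{\{G\le g\}}+\mathbf 1_{\{G>g_1\}}+Z\mathbf 1_{E_g}.$$

No noise term is needed outside $E_g$, because there $G>g$ and the left side equals $G-g\le R$. Taking expectations and using (14),

$$\mathbb E[R\,\mathbf 1_{\{G\le g\}}]\le C\eta+2\,\mathbb E[Z\mathbf 1_{E_g}].$$

We also have $\sum_km_k-\mathcal N(g)\le W_KR$, so $g_0-g\le C(R+Z)$. Since $\{G\le g\}\subset E_g$, integrating as before gives

$$\mathbb E\Big[\big((g_0-\max(G,g_0/2))^+\big)^2\Big]\le C\eta. \tag{15}$$

### D.3 Closing the estimate

By Lemma 3.1, $\varphi_K\le q_KN(1+Z)\le1+Z$. Lemma 4.1, Lemma 3.1d and $\gamma_K=0$ then give $G\le C+Z$. So we can remove the truncations in (14) and (15):

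$$\|G-g_0\|^2\le C\eta+C\varepsilon.$$

Now take $\alpha=\alpha(g_0)$. For $k<K$,

$$|J_k-\alpha_k|\le|G-g_0|+|a_{k-1}-\alpha_{k-1}|+Z,$$

where the middle term is absent for $k=0$. Also $\|a_k-\alpha_k\|\le\|J_k-\alpha_k\|$. Induction controls all stages below $K$. For the last stage, use $a_K=G-\sum_{k<K}a_k$ and $|J-\Gamma(a)|\le Z$. This gives $\|\Delta\|\le C\|G-g_0\|+C\sqrt\varepsilon$, and so

$$\|\Delta\|^2\le C\sqrt\varepsilon\,\|\Delta\|+C\varepsilon.$$

Thus $\|\Delta\|^2\le C\varepsilon$. The proposition follows from $|H-a|\le Z$. ∎

## Appendix E: Proofs of Theorem 2.1 and Corollary 2.2

**Theorem 2.1.** Let $\bar a=\mathbb EH$ and $\bar g=|\bar a|$. Proposition 4.4 gives $\mathbb E|H-\bar a|^2\le C\varepsilon$. By Lemma 3.1b and Taylor's formula,

$$\bar a=\mathbb E\,\Gamma(H)+\mathcal O(\varepsilon)=\Gamma(\bar a)+\mathcal O(\varepsilon).$$

Hence $\bar a_k=\alpha_k(\bar g)+\mathcal O(\varepsilon)$, by induction for $k<K$ and by subtraction for $k=K$. Therefore

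$$N=\sum_k\mu_k\bar a_k=\mathcal N(\bar g)+\mathcal O(N\varepsilon).$$

By (3) and Lemma 3.1a,

$$\bar g=g_0+\mathcal O(\varepsilon)=\lambda+\mathcal O(\varepsilon). \tag{16}$$

By Le Cam's coupling, the law of $X$ is within $\mathbb EQ\le C\varepsilon$ of the Poisson mixture with random mean $|H|$. For any set $B$ of integers, the first two derivatives of $x\mapsto\Pr(\mathrm{Poi}(x)\in B)$ are bounded by 2. The variance bound and (16) thus place the mixture within $C\varepsilon$ of $\mathrm{Poi}(\lambda)$. This law is within $\lambda^2/N\le C\varepsilon$ of $\mathrm{Bin}(N,\tau)$. Finally, $\mathcal U$ is Lipschitz, since its denominator is at least $\min(T_\sigma,T_s,T_c)$. ∎

**Corollary 2.2.** Since $\bar\mu$ is nondecreasing, (1) places $1/\tau$ between $1/\tau^*$ and $\bar\mu(1-(1-\tau^*)^{N-1})$. For a certified table, $|1/\tau-1/\tau^*|\le1/2$. Hence $|\lambda-N\tau^*|=\mathcal O(1/N)$ and $|U_B(\tau)-U^*|=\mathcal O(1/N)$.

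We have $1-\frac78e^{1/8}>\frac1{120}$ and $1-\frac23e^{1/3}>\frac1{15}$. By (2), $\lambda^*<\lambda_{\max}$. For all large $N$, Theorem 2.1 therefore applies with $\lambda_{\min}=\lambda^*/2$, and $1/N\le C\varepsilon$. For the remaining values of $N$, the window $W_0$ is bounded, so it suffices to enlarge $C$. ∎

## Appendix F: Proof of Theorem 5.1

We use a second-order moment expansion of the kind used in refined mean-field approximation [15]. By Appendix E, the earlier estimates apply and $g_0\to\lambda^*$. Put $q=q_0$ and $\bar q=q_0-q_1$. Since $q_1\le1/N=o(q)$, we have $\bar q/q\to1$.

**Moments of the load.** Let $M$ be the number of nodes in stage 0, and let $z=|H|-g_0$. We have $H_0=qM$ and $|H|=Nq_1+\bar qM$. The equation $\mathcal N(g_0)=N$ reads $g_0=Nq_1+(\bar q/q)S(g_0)$. Thus

$$z=(\bar q/q)\big(H_0-S(g_0)\big).$$

Proposition 4.4 and (16) give $\mathbb Ez^2=\mathcal O(q)$ and $\mathbb Ez=\mathcal O(q)$.

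In one slot, $z$ changes by $\bar q\nu$, where $\nu=\mathbf 1_{\{X=1\}}-A$ and $A$ counts the stage-0 transmitters. By (6) and $Q\le q|H|$,

$$\mathbb E[\nu\mid M]=S(g_0+z)-S(g_0)-(q/\bar q)z+\mathcal O\big(q(1+|z|)\big). \tag{17}$$

Both $g_0$ and $|H|$ are at least $Nq_1\ge c$, and $S'\le1-c$ on that range. Hence

$$z\,\mathbb E[\nu\mid M]\le-cz^2+Cq|z|(1+|z|).$$

Also $\mathbb E[|\nu|^r\mid M]\le C(1+|z|)^r$ for $r\le4$. Expanding the stationarity identity $\mathbb E(z+\bar q\nu)^4=\mathbb Ez^4$ gives

$$\mathbb Ez^4\le Cq(\mathbb Ez^2+\mathbb Ez^4)+Cq^2.$$

So $\mathbb Ez^4=\mathcal O(q^2)$ and $\mathbb E|z|^3=o(q)$.

Stationarity of $z^2$ gives $2\,\mathbb E[z\nu]+\bar q\,\mathbb E\nu^2=0$. Since $1-S'(\lambda^*)=p_*+s_*$, equation (17) gives

$$\mathbb E[z\nu]=-(p_*+s_*)\,\mathbb Ez^2+o(q).$$

Since $(H_0,|H|)\to(s_*,\lambda^*)$ in $L^2$,

$$\mathbb E\nu^2=\Pr(X=1)+\mathbb EA^2-2\Pr(A=X=1)\longrightarrow s_*+(s_*+s_*^2)-2s_*e^{-\lambda^*}=s_*(2p_*+s_*).$$

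Consequently,

$$v:=\tfrac12\big(\mathbb Ez^2-qs_*\big)=-\frac{q\,s_*^2}{4(p_*+s_*)}+o(q). \tag{18}$$

**Throughput.** Let $\pi(x)=(e^{-x},xe^{-x})$. Given $M$, the probabilities of an idle slot and of a success are $\prod_i(1-h_i)$ and $\prod_i(1-h_i)\sum_ih_i/(1-h_i)$. Here $h_i\le q$ is the attempt probability of node $i$. Expanding these products shows that the pair equals

$$\pi(|H|)-\tfrac12Q\,\pi''(|H|)+\mathcal O\big(q^2(1+|H|)^3\big).$$

We have $Q=qH_0+q_1H_1$, so $Q/q\to s_*$ in $L^2$. Taylor's formula yields

$$(P_0,P_1)=\pi(g_0)+\pi'(g_0)\,\mathbb Ez+v\,\pi''(g_0)+o(q).$$

Moreover, $U^*=\mathcal U(\pi(g_0))+\mathcal O(1/N)$, and $1/N=o(q)$.

At $\lambda^*$, equation (2) gives

$$\nabla\mathcal U\cdot\pi'=0,\qquad \frac{\partial\,\mathcal U}{\partial P_1}=\frac{u_*^2\,T_c\,\lambda^*}{T_P\,s_*^2}.$$

Since $\pi''(x)+\pi'(x)=(0,-e^{-x})$, it follows that $\nabla\mathcal U\cdot\pi''=-u_*^2T_c/(T_Ps_*)$ there. The term in $\mathbb Ez$ contributes $o(q)$, so by (18),

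$$U-U^*=\frac{T_c\,u_*^2\,s_*}{4T_P(p_*+s_*)}\,q+o(q).$$

Since $qW_0\to2$, the theorem follows. ∎
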